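# Tight Bounds on Score Updates for Approximate Incremental Local Outlier Detection

Claude

*Autonomous unpublished manuscript*

***Abstract.*** **The incremental LOF (Local Outlier Factor) algorithm stores a score for every record. Its original analysis allows $O(k^3)$ scores to be updated per insertion or deletion, where $k$ is the number of neighbors. We determine how many writes are needed when every stored score must be within a factor $e^{\pm\varepsilon}$ of the true one. Suppose the records are in general position in a Euclidean space of fixed dimension $D\ge2$, let $2^{-k}\le\varepsilon\le1$, and put $\mu=\min\{k,1/\varepsilon\}$. The optimal amortized number of writes per update is $\Theta(k\ln(2+\frac1{\varepsilon k})+k^{1/3}\mu)$ for insertions only, $\Theta(k\ln\frac2\varepsilon+k^{1/2}\mu)$ for sliding windows, and $\Theta(k\ln\frac2\varepsilon+\mu^2)$ for arbitrary deletions. At $\varepsilon=1/k$ these costs are $k^{4/3}$, $k^{3/2}$ and $k^2$, so deletions are polynomially more expensive than insertions, and their order matters. The lower bounds use planar streams of large spread and hold even if the stream is known in advance. One lazy rule attains all three upper bounds, which count writes and not running time.**

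## I. INTRODUCTION

The local outlier factor [2] compares the density around a record with the density around its $k$ nearest neighbors. In a data stream, each arrival or expiry alters the scores of other records, and a detector that keeps the scores in a table has to rewrite them. Pokrajac, Lazarevic and Latecki [1] showed that in fixed dimension the number of affected scores is bounded independently of the size of the data set. Their bound is $O(k^3)$, for an insertion and a deletion alike, and their experiments suggested that it is pessimistic.

That count includes every change, however small. Since scores are stored and compared at finite precision, it is natural to ask how many writes are needed to keep all of them accurate to a relative tolerance $\varepsilon$. We answer this up to constant factors, for records in general position in any fixed dimension $D\ge2$ and for $2^{-k}\le\varepsilon\le1$. The table gives the order of the optimal amortized number of writes at several tolerances.

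| Updates allowed | constant $\varepsilon$ | $\varepsilon=k^{-1/2}$ | $\varepsilon=k^{-3/4}$ | $\varepsilon=k^{-C}$, fixed $C\ge1$ |
|---|---|---|---|---|
| Insertions only | $k$ | $k$ | $k^{13/12}$ | $k^{4/3}$ |
| Sliding window | $k$ | $k\ln k$ | $k^{5/4}$ | $k^{3/2}$ |
| Arbitrary deletions | $k$ | $k\ln k$ | $k^{3/2}$ | $k^2$ |

The bounds come from two effects of an update. The first is a drift of the scores that decays with distance from the updated record. The second occurs when a record loses or regains a neighbor that lies in a sparser region than its own. Its density then jumps by a factor $1+O(1/k)$, and this effect does not decay with distance. The three kinds of stream differ in how often such jumps can be repeated.

Our lower bounds also bound the running time of any algorithm that stores all scores explicitly. Our upper bounds concern only the number of writes.

## II. BACKGROUND

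Several variants of incremental LOF give up exactness. MiLOF [3] and DILOF [4] summarize old records to save memory, and EILOF [5] never revises a score. We know of no published guarantee relating the error of all stored scores to the number of writes, and of no published lower bound on this number. The closest earlier result is the $O(k^3)$ bound in Theorems 5–8 of [1].

Refreshing a value only when it leaves a tolerance interval is a standard technique [6, 7], and the number of changes to a maintained solution has been studied for other problems under the names consistency and recourse [8, 9]. Our packing lemma is a form of the cone argument of [10] and of the ply bound for nearest-neighbor balls [11]. We also use randomly shifted grids [12] and a division of a quadtree into $O(n/k)$ pieces, an idea used for $k$-nearest-neighbor search in [13]. All facts that we need are proved below.

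Let $S\subset\mathbb R^D$ contain at least $k+1$ records. For $p\in S$, let $N(p)$ be its $k$ nearest neighbors, $r(p)$ its $k$-distance, and $B(p)$ the closed ball with center $p$ and radius $r(p)$. Put $\operatorname{reach}(p,o)=\max\{|p-o|,r(o)\}$. Writing $\rho$ for the reciprocal of the local reachability density, we have

$$\rho(p)=\frac1k\sum_{o\in N(p)}\operatorname{reach}(p,o),\qquad \mathrm{LOF}(q)=\frac{\rho(q)}k\sum_{p\in N(q)}\frac1{\rho(p)}.\tag{1}$$

An *update* inserts or deletes one record. Update sequences start from the empty set, and once the set has $k+1$ records it never falls below that size. *General position* means that all distances between records of the sequence are distinct and positive. We consider three models.

1. **Insertions only.** No record is deleted.
2. **Sliding window.** Every deletion removes the oldest record present.
3. **Arbitrary deletions.** Any record may be deleted.

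Whenever scores are defined, an algorithm must store for each record a value $\widehat L(q)$ with

$$|\ln\widehat L(q)-\ln\mathrm{LOF}(q)|\le\varepsilon.\tag{2}$$

A *write* creates or changes a stored value. Let $U_{\rm ins}$, $U_{\rm win}$ and $U_{\rm arb}$ be the infimum, in the respective model, of the numbers $U$ for which some algorithm makes at most $UT$ writes on every sequence of $T$ updates in general position. Clearly $U_{\rm ins}\le U_{\rm win}\le U_{\rm arb}$. Hidden constants depend only on $D$ unless stated otherwise.

## III. METHODOLOGY

**Theorem 1.** Fix $D\ge2$. Let $k\ge1$, $2^{-k}\le\varepsilon\le1$ and $\mu=\min\{k,1/\varepsilon\}$. Then

$$U_{\rm ins}=\Theta\Big(k\ln\big(2+\tfrac1{\varepsilon k}\big)+k^{1/3}\mu\Big),$$
$$U_{\rm win}=\Theta\Big(k\ln\tfrac2\varepsilon+k^{1/2}\mu\Big),\qquad U_{\rm arb}=\Theta\Big(k\ln\tfrac2\varepsilon+\mu^2\Big).$$

The lower bounds hold on arbitrarily long sequences, even for algorithms that know the sequence in advance. The lower bound on $U_{\rm win}$ holds for a window of constant length, depending on $k$ and $\varepsilon$.

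This section proves the upper bounds, and Section IV proves the lower bounds.

### A. The lazy rule and the effect of one update

The *lazy rule* computes the exact scores, for example as in [1]. It writes the exact score of a record when that score is first defined, and afterwards only when the stored value violates (2).

**Lemma 1.** Suppose that $|f_t(q)-\ln\mathrm{LOF}_t(q)|\le\varepsilon/4$ for all times $t$ and scored records $q$. Apart from first writes, the lazy rule makes at most

$$\sum_t\sum_q\min\{1,\ 2|f_t(q)-f_{t-1}(q)|/\varepsilon\}$$

writes, where $q$ ranges over the records scored both before and after update $t$.

*Proof.* Between consecutive writes of $q$, the value $\ln\mathrm{LOF}(q)$ moves by more than $\varepsilon$, so $f(q)$ moves by more than $\varepsilon/2$. The corresponding terms sum to at least 1. □

We call the inner sum the *charge* of update $t$. Except in Theorem 2, we take $f=\ln\mathrm{LOF}$.

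For any location $x$, let $r(x)$ be the radius of the smallest closed ball centered at $x$ that contains $k+1$ records. This extends the $k$-distance to a 1-Lipschitz function.

**Lemma 2.**

(a) If $o\in N(p)$, then $r(o)\le2r(p)$ and $r(p)/2\le\operatorname{reach}(p,o)\le2r(p)$. Hence $r(p)/2\le\rho(p)\le2r(p)$.

(b) Fix a constant $\beta\ge1$. For any location $x$ and any $\sigma>0$, only $O(k)$ records $q$ satisfy $r(q)\ge\sigma$ and $|q-x|\le r(q)+\beta\sigma$. In particular, every location lies in $O(k)$ balls $B(q)$.

*Proof.* Part (a) follows from $|r(o)-r(p)|\le|p-o|\le r(p)$.

For (b), the records with $|q-x|\le4\beta\sigma$ lie in $O(1)$ cubes of diameter less than $\sigma$. Each such cube holds at most $k$ records with $r\ge\sigma$. Divide the remaining records among $O(1)$ cones with vertex $x$ and angular diameter at most $30^\circ$. Let $q$ be the farthest one in a cone, at distance $a$ from $x$, and let $q'$ be another, at distance $b$. Then

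$$|q-q'|^2\le a^2+b^2-\sqrt3\,ab\le(a-b/4)^2.$$

So $|q-q'|<a-\beta\sigma\le r(q)$, and the cone holds at most $k+1$ of the records. □

An update of either kind passes between two sets $S$ and $S'=S\cup\{c\}$. Unprimed quantities always refer to the smaller set $S$, and primed ones to $S'$. Put $s=r(c)$. Following the propagation of changes described in [1], define subsets of $S$ by

- $V_1=\{j:\ |j-c|<r(j)\}$;
- $V_2=V_1\cup\{m:\ j\in N(m)\text{ and }m\in N(j)\text{ for some }j\in V_1\}$;
- $V_3=V_2\cup\{q:\ N(q)\cap V_2\ne\emptyset\}$.

Neighborhoods and $k$-distances change only in $V_1$. For $m\in V_1$, the set $N'(m)$ is obtained by replacing the $k$-th neighbor $y_m$ with $c$. Since $\operatorname{reach}(m,j)$ can change only if $|m-j|<r(j)$, the value $\rho$ changes only in $V_2$, and LOF changes only in $V_3$. Lemma 2(a) and the Lipschitz property give

$$|m-c|\le3r(m)\ \ (m\in V_2),\qquad |q-c|\le7r(q),\ \ s\le8r(q)\ \ (q\in V_3),\tag{3}$$

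$$|j-c|\le r'(j)\le r(j)\le|j-c|+s\ \ (j\in V_1),\qquad r'(c)\le s.\tag{4}$$

**Definition 1.** Put $d_q=|q-c|-r(q)$. A record $q\in V_3$ is *remote* if $d_q>100s$. The pair $(m,y_m)$ is a *jump* if $m\in V_1$, $|m-c|>100s$ and $r(y_m)>r(m)$. A remote record $q$ is *exposed* if $m\in N(q)$ for some jump $(m,y_m)$. Let $X$ be the number of exposed records.

We write $[\cdot]$ for the indicator of a condition.

**Lemma 3.**

(a) Only $O(k)$ records of $V_3$ are not remote. For each $\sigma$, only $O(k)$ remote records have $\sigma\le d_q\le2\sigma$.

(b) For remote $q$, the value $\ln\mathrm{LOF}(q)$ changes by $O(s/d_q+[q\text{ is exposed}]/k)$.

*Proof.* By (3), $r(q)\ge s/8$ and $r(q)\ge d_q/6$. Thus (a) follows from Lemma 2(b).

For (b), we have

$$k(\rho(m)-\rho'(m))=\sum_{o\in N(m)\cap N'(m)}\big(\operatorname{reach}(m,o)-\operatorname{reach}'(m,o)\big)+[m\in V_1]\big(\operatorname{reach}(m,y_m)-\operatorname{reach}'(m,c)\big).\tag{5}$$

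Put $h_m=(r(y_m)-r(m))^+\le r(m)$ for $m\in V_1$, and $h_m=0$ otherwise. By (4), each term of the sum lies in $[0,s]$. For $m\in V_1$ we also have $\operatorname{reach}(m,y_m)=r(m)+h_m$ and $|r(m)-\operatorname{reach}'(m,c)|\le s$. Hence

$$|\rho(m)-\rho'(m)-h_m/k|\le s.\tag{6}$$

Let $q$ be remote and $m\in V_2\cap B(q)$. Then $|m-c|\ge d_q$, so

$$r(m)\ge d_q/3>33s,\qquad r(m)/4\le\rho(m),\rho'(m)\le2r(m).\tag{7}$$

Therefore $\ln\rho(m)$ changes by at most $12s/d_q+4[h_m>0]/k$. If $h_m>0$, then $m\neq q$ and $q$ is exposed. Finally, $N(q)$ is unchanged, so by (1) the change of $\ln\mathrm{LOF}(q)$ is at most twice the largest change of $\ln\rho$ in $B(q)$. □

Summing over dyadic ranges of $d_q$ shows that the charge of an update is

$$O\Big(k+k\sum_{i\ge0}\min\{1,2^{-i}/\varepsilon\}+X\min\{1,\tfrac1{\varepsilon k}\}\Big)=O\Big(k\ln\tfrac2\varepsilon+\frac\mu kX\Big).\tag{8}$$

### B. Number of writes under arbitrary deletions

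The next lemma shows that sparser neighbors of a record in $V_1$ occupy the neighborhoods of more distant records of $V_1$. Angles are measured at $c$.

**Lemma 4.**

(a) Let $m\in V_1$ with $a=|m-c|>100s$, and let $o\in N(m)$ with $r(o)>r(m)$. Then $0.99a\le|o-c|\le2.01a$, and the angle between $o$ and $m$ is at most $62^\circ$.

(b) Let $m^*\in V_1$. At most $k$ records $x\in S$ satisfy $|x-c|\le|m^*-c|/2$ and make an angle of at most $75^\circ$ with $m^*$.

*Proof.* (a) We have $a<r(m)<r(o)\le|o-c|+s$ and $|o-m|\le r(m)\le1.01a$. These give the bounds on $b=|o-c|$. The cosine of the angle is at least $(b^2-0.0201a^2)/(2ab)>0.48>\cos62^\circ$.

(b) Since $2\cos75^\circ>1/2$, the law of cosines gives $|x-m^*|<|c-m^*|<r(m^*)$. Thus $x\in N(m^*)$. □

Fix a partition of all directions into $O(1)$ *classes* of angular diameter at most $5^\circ$. The class of a jump is that of $m-c$.

**Theorem 2.** $U_{\rm arb}=O(k\ln\frac2\varepsilon+\mu^2)$.

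*Proof.* Lemma 2(b) gives $|V_1|=O(k)$ and $X=O(k^2)$. So (8) suffices when $\varepsilon\le1/k$. For larger $\varepsilon$, define

$$E(m)=\frac1k\sum_{o\in N(m)}(r(o)-r(m))^+,\qquad\tilde\rho(m)=\rho(m)-E(m)+\max\{E(m),\varepsilon r(m)/8\}.$$

Then $\rho\le\tilde\rho\le(1+\varepsilon/4)\rho$. In Lemma 1 we may therefore take $f$ to be the logarithm of the score (1) computed with $\tilde\rho$.

A nonzero term of $E(m)$ comes from a mutual neighbor of $m$, so $\tilde\rho$ changes only in $V_2$. By (4), $E(m)-E'(m)=h_m/k+O(s)$. With (6), this shows that $\rho-E$ changes by $O(s)$. The maximum changes by at most $h_m/k+O(s)$, and by only $O(s)$ if $E(m)\le\varepsilon r(m)/8$. Hence Lemma 3(b) and (8) hold for $f$, with exposure counted only through *strong* jumps, those with $E(m)>\varepsilon r(m)/8$.

In a strong jump, $m$ has more than $\varepsilon k/8$ neighbors $o$ with $r(o)>r(m)$. Fix a class. Consider the integers $i$ for which a strong jump of this class has $2^i\le|m-c|<2^{i+1}$, and choose one jump for each. Let $m^*$ belong to the largest such integer $i^*$.

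For $i\le i^*-4$, Lemma 4(a) places the sparser neighbors of the chosen $m$ in the region of Lemma 4(b). It also shows that a record is such a neighbor for at most three values of $i$. So there are at most $4+24/\varepsilon$ values of $i$.

A record $q$ exposed through a jump with a given $i$ has $r(q)\ge r(m)/2\ge2^{i-1}$ and $|q-c|\le r(q)+2^{i+1}$. By Lemma 2(b) there are $O(k)$ such records. Thus $X=O(k/\varepsilon)$, and (8) gives the result. □

### C. Number of writes for insertions and sliding windows

**Theorem 3.** Over $T$ updates, the sum of $X$ is $O(k^{4/3}T)$ for insertions only, and $O(k^{3/2}T)$ for a sliding window.

To prove this, we first divide the sequence into *phases*. An insertion-only sequence is one phase. For a window, a phase ends once all records present at its start have been deleted; the first insertion is a phase by itself. In a phase, every record is either *old* (present at the start) or *new* (inserted and not deleted during the phase). Each record takes part in at most two phases. It thus suffices to treat one phase, with a set $P$ of $n$ records and at most $n$ updates.

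Take nested grids of half-open cubes of side $2^i$, for a sufficiently wide finite range of integers $i$, with a common uniformly random shift. Let $G_i(c)$ be the cube of side $2^i$ containing $c$. Call an exposure of $q$ at an update *good* if $q\in G_i(c)$ whenever $2^i\ge2\sqrt D\,|q-c|$. This has probability at least $1/2$. Fix a shift for which at least half of all exposures in the phase are good.

**Definition 2.** The *weight* of a cube $G$ is $\lfloor|P\cap G|/k\rfloor$. A *chain* is a maximal family of cubes of equal positive weight that is connected under the parent–child relation.

The weights of the children of a cube sum to at most its own weight. So a chain is a nested sequence, and only its smallest cube can have children in other chains. By induction, a cube of weight $w\ge1$ contains cubes of at most $2w-1$ chains. Hence there are at most $2n/k$ chains.

For an update, divide the cubes containing $c$ into *blocks* of equal weight. The block of weight zero and the lowest block of positive weight are *exceptional*. Every other block is a whole chain.

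Put $\Gamma=100\sqrt D$. The *scale* of a jump is the integer $i$ with $\Gamma2^i\le|m-c|<\Gamma2^{i+1}$. The jump belongs to the block containing $G_i(c)$.

**Lemma 5.** At one update, the jumps of one block cause $O(k)$ good exposures.

*Proof.* Let the block have scales $i^-,\dots,i^+$, and let $q$ be exposed through one of its jumps. Then

$$r(q)\ge\Gamma2^{i^-}/2,\qquad |q-c|\le r(q)+\Gamma2^{i^++1},\qquad r(q)<|q-c|\le7r(q).$$

By Lemma 2(b), only $O(k)$ such records have $r(q)\ge2^{i^+}/(14\sqrt D)$, and only $O(k)$ have $r(q)\le\Gamma2^{i^-}$. Any other $q$ with a good exposure lies in $G_{i^+}(c)\setminus G_{i^-}(c)$. These two cubes have equal weight, so their difference contains fewer than $k$ records of $P$. □

**Definition 3.** Each pair of a chain and a class has a *list*. At each update where the chain is a nonexceptional block containing a jump of that class, append one such jump $(m,y_m)$ to the list. This *entry* *names* $m$ and $y_m$. Given $1\le\tau\le k$, an entry is *crowded* if the smaller set $S$ of its update contains at least $\tau$ records named anywhere in its list.

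**Lemma 6.** An update has $O(k/\tau)$ crowded entries.

*Proof.* Fix a class. Let $\gamma_1,\dots,\gamma_z$, from lowest to highest, be the chains that receive an entry of this class at the update. Let $m^*$ be the first record of the entry of $\gamma_z$.

Consider one of these chains, with scales $i^-,\dots,i^+$. Let $x$ be a record named by any entry $(\bar m,\bar y)$ of its list, made at an update with record $\bar c$. Both $c$ and $\bar c$ lie in the smallest cube of the chain, so $|c-\bar c|\le|\bar m-\bar c|/100$. Apply Lemma 4(a) at that update, and then move the vertex from $\bar c$ to $c$. This turns the direction of $x$ by less than $1^\circ$, and gives

$$\Gamma2^{i^--1}\le|x-c|\le\Gamma2^{i^++3},\qquad\angle(x-c,\ m^*-c)\le68^\circ.$$

The chains have disjoint ranges of scales. Therefore a record is named in at most five of their lists. Also, every record named for $\gamma_1,\dots,\gamma_{z-4}$ lies in the region of Lemma 4(b), which contains at most $k$ records of $S$. At most $4+5k/\tau$ of the entries are therefore crowded. □

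**Lemma 7.** A list has $O(\tau^2)$ uncrowded entries for insertions only, and $O(\tau k)$ for a sliding window.

*Proof.* Consider the stretch of the list from its first uncrowded entry to its last. An old record named in the stretch belongs to the smaller set of the first of these updates. A new one belongs to the smaller set of the last. Hence the set $Y$ of records named in the stretch has size less than $2\tau$.

Without deletions, a record that leaves $N(m)$ never returns. The entries are then distinct pairs from $Y$, which proves the first bound.

For a window, fix $m\in Y$ and consider the entries of the stretch with first record $m$. Let $t^*$ be the time of the one with the largest $|m-y_m|$, and let $B^*$ be the ball $B(m)$ in the smaller set at that time. In each of these entries, both $c$ and $y_m$ lie in $B^*$.

A record deleted after $t^*$ is old, so it belongs to the smaller set at $t^*$. Thus at most $k$ records of $B^*$ other than $m$ are deleted after $t^*$, and at most $k$ later entries come from deletions.

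Each later entry that comes from an insertion expels a record $y\in Y\cap B^*$ from $N(m)$. Before $y$ can be expelled again, it must return through the deletion of a record closer to $m$. That is one of the same $k$ deletions, and each deletion admits only one record. So there are at most $|Y|+2k$ entries after $t^*$.

Every record inserted during the phase before $t^*$ is still present at $t^*$. The argument with time reversed therefore gives the same bound before $t^*$. Summing over $m$ gives $O(\tau(\tau+k))=O(\tau k)$. □

*Proof of Theorem 3.* Let $Z$ be the total number of entries. By Lemma 5, the phase has $O(k(n+Z))$ exposures. There are $O(n/k)$ lists, so Lemmas 6 and 7 give

$$Z=O(nk/\tau+n\tau^2/k)\ \text{ for insertions},\qquad Z=O(nk/\tau+n\tau)\ \text{ for a window}.$$

Take $\tau=k^{2/3}$ and $\tau=k^{1/2}$, respectively. □

**Corollary 1.** $U_{\rm win}=O(k\ln\frac2\varepsilon+k^{1/2}\mu)$ and $U_{\rm ins}=O(k\ln\frac2\varepsilon+k^{1/3}\mu)$.

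*Proof.* Combine (8) with Theorem 3. □

For $\varepsilon<1/k$, the second bound is already that of Theorem 1, because $k\ln(2k)=O(k^{4/3})$. For larger $\varepsilon$ we remove the logarithm, using the fact that insertions never increase a $k$-distance.

**Theorem 4.** If $\varepsilon\ge1/k$, then $U_{\rm ins}=O(k+k^{1/3}/\varepsilon)$.

*Proof.* Put $\lambda=k^{1/4}$. Records that are not remote contribute $O(k)$ to each charge. We divide the remote records into three types.

*Type 1: $d_q\ge s/\varepsilon$.* By Lemma 3, these contribute $O(k+\mu X/k)$ to a charge. Theorem 3 bounds the total.

*Type 2: $d_q<s/\varepsilon$ and $r(q)\ge\lambda d_q$.* Cover $[s,ks]$ by four intervals $[\sigma,\lambda\sigma]$. If $d_q$ lies in one of them, then $r(q)\ge\lambda\sigma$ and $|q-c|\le r(q)+\lambda\sigma$. By Lemma 2(b), each update has $O(k)$ records of this type.

*Type 3: the rest, which satisfy $r(q)<\lambda d_q$.* Put $v(m)=|\rho(m)-\rho'(m)|/r(m)$. The sum in the formula for $\mathrm{LOF}(q)$ is at least $k/(4r(q))$, both before and after the update. By (7), $r(m)>r(q)/(3\lambda)$ for $m\in V_2\cap B(q)$. Hence the change of $\ln\mathrm{LOF}(q)$ is

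$$O\Big(v(q)+\frac\lambda k\sum_{m\in N(q)\cap V_2}v(m)\Big).\tag{9}$$

By (5) and Lemma 2(a),

$$k\,v(m)\le2[m\in V_1]+2\sum_j\ln\frac{r(j)}{r'(j)},$$

where $j$ ranges over the mutual neighbors of $m$ in $V_1$. Since $q\notin V_1$, the indicator terms arise from $O(k^2)$ pairs $(q,m)$. They contribute $O(\lambda)$ per update to the sum of (9) over $q$.

Every other term belongs to a path $q\to j$ or $q\to m\to j$ in the neighbor graph. It carries a coefficient $O(1/k)$ or $O(\lambda/k^2)$, respectively. Whenever the path contributes, $c\in B(j)$, so the Lipschitz property gives $d_q\le2|q-j|$. We also have $|q-j|\le3r(q)$ and, by (7), $d_q/6\le r(j)\le4r(q)$. Since $r'(j)\ge r(j)-s\ge r(j)/2$, it follows that

$$\frac{|q-j|}{36\lambda}\le r'(j)\le r(j)\le8\lambda|q-j|.$$

As $r(j)$ never increases, the terms $\ln(r(j)/r'(j))$ of a fixed path sum to at most $\ln(288\lambda^2)$ over the whole sequence.

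An insertion creates $O(k)$ edges, and all degrees are $O(k)$. So only $O(kT)$ edges and $O(k^2T)$ paths of length two ever exist. The total of (9) is therefore $O(T\lambda\ln2k)=O(Tk^{1/3})$. Dividing by $\varepsilon$ bounds the total charge of this type. □

## IV. WORST-CASE STREAMS

All constructions are planar. We may assume that $k$ exceeds a large constant, since otherwise the claimed bounds are $O(1)$ and first writes suffice.

### A. From finite scenarios to streams

A *scenario* is an initial set followed by a list of updates. Its *size* is the number of initial records plus the number of updates. If $\ln\mathrm{LOF}(q)$ differs by more than $2\varepsilon$ between two states, then (2) *forces* a write of $q$ between them. We count forced writes over disjoint intervals of updates for each record.

Our scenarios place several records at one location. All $k$-distances are nevertheless positive, and all estimates hold however ties are broken. By continuity, a sufficiently small perturbation into general position preserves every forced write.

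**Lemma 8.** If a scenario of size $n$ forces $F$ writes, then $U_{\rm arb}=\Omega(F/n)$. If it deletes only initial records, then $U_{\rm win}=\Omega(F/n)$, even for a window of constant length. If it deletes nothing, then $U_{\rm ins}=\Omega(F/n)$. These bounds hold on arbitrarily long sequences.

*Proof.* For arbitrary deletions and for insertions, run distant copies of the scenario one after another.

For a window, suppose that the scenario has $T_0$ updates. We use distant dummy records, which affect none of its scores. For $t\le T_0$, let stream item $t$ be the record deleted by update $t$, or a dummy if that update is an insertion. Follow these items by the other initial records, and let the window length be the number of items so far.

Append $T_0$ further items. The $t$-th is the record inserted by update $t$, or a dummy if that update is a deletion. After $t$ slides, the window consists of state $t$ of the scenario and some dummies. Concatenate copies of this stream. □

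**Theorem 5.** $U_{\rm ins}=\Omega(k)$.

*Proof.* Start with records at $(0,1),\dots,(0,k+1)$ and $k$ *witness* records at $(0,H)$. For $t=1,\dots,k$, insert $c_t$ at height $k+1+t$, with abscissa $0$ for even $t$ and $1000kt$ for odd $t$.

For large $H$, the neighbors of a witness $q$ are the other witnesses and the latest $c_t$. Hence $\mathrm{LOF}(q)=(1+o(1))H/(k\rho(c_t))$ as $H\to\infty$. By Lemma 2(a), $\rho(c_t)\le6k$ for even $t$ and $\rho(c_t)\ge500k$ for odd $t$. Each insertion after the first thus forces $k$ writes, and the scenario has size $O(k)$. □

### B. The polynomial terms

**Theorem 6.** $U_{\rm ins}=\Omega(k^{1/3}\mu)$, $U_{\rm win}=\Omega(k^{1/2}\mu)$ and $U_{\rm arb}=\Omega(\mu^2)$.

One construction gives all three bounds. It makes each insertion cause a jump at $L$ different scales, with $k$ witnesses exposed at each.

Choose positive integers $a,b,L$ with $L(a+b)\le k/2$. Put $R_\ell=\delta^{4^{L-\ell}}$ for $0\le\ell\le L$, so that $R_{\ell-1}=R_\ell^4$. Until the end of Lemma 9, asymptotic notation refers to $\delta\to0$ with all other parameters fixed. The scenario has $b$ rounds, and its initial records are as follows.

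- *Level* $\ell$, for $1\le\ell\le L$, has $a$ *ballast* records at $Y_\ell=(-R_\ell,R_\ell)$ and $k$ witnesses at $(\sqrt{R_\ell},R_\ell)$.
- A *site* is a vertical line with $k+1$ records at heights $R_0^2,2R_0^2,\dots,(k+1)R_0^2$. Either one site at abscissa $0$ is active in every round, or there are $b$ sites and the one at abscissa $iR_0$ is active in round $i$.

A record inserted on a site is placed $R_0^2$ above the highest record there. Each site will always hold at least $k+1$ records.

Round $i$ begins by inserting one *probe* for each level $\ell$. Put

$$\nu_\ell=k+1-\ell(a+i)>k/2.$$

Choose a point $z_\ell$ on the active site, strictly between two records, with exactly $\nu_\ell$ records above it. The probe is the point with abscissa $iR_0$ that is equidistant from $z_\ell$ and $Y_\ell$. Solving the linear equation of the bisector shows that its ordinate is $R_\ell+O(R_0)$.

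**Lemma 9.** Suppose that during round $i$, after its probes have been inserted, the active site has $\nu_\ell+j$ records above $z_\ell$, where $0\le j\le a$. Then every witness $q$ of level $\ell$ has

$$\mathrm{LOF}(q)=\frac{1+o(1)}{k\sqrt{R_\ell}\,\big(1+(\sqrt2-1)(a-j)/k\big)}.$$

*Proof.* Write $R=R_\ell$. Let $m$ be the latest probe of this level, and $w$ its ordinate. Then $|m-z_\ell|^2=w^2+O(R_0^2)$. The following records are strictly closer to $m$ than $z_\ell$ is:

- the $\nu_\ell+j$ records above $z_\ell$;
- the $i-1$ earlier probes of level $\ell$;
- the $a+i$ ballast records and probes of each level $\ell'<\ell$, whose squared distances are $w^2-(2+o(1))RR_{\ell'}$.

These are $k-a+j$ records. The ballast of level $\ell$ is at distance exactly $|m-z_\ell|$.

All other records are farther away. This is clear for the rest of the active site and for higher levels. Witnesses of a level $\ell'\le\ell$ have squared distance $w^2+(1+o(1))R_{\ell'}$. If there are several sites, then $|m-z_\ell|<w$, while records on inactive sites have squared distance at least $w^2+(1-o(1))R_0^2$.

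Thus $N(m)$ consists of the listed records and $a-j$ ballast records at $Y_\ell$. The listed records on the site or on lower levels are at distance $(1+o(1))R$ from $m$ and have $k$-distance $o(R)$. Earlier probes of level $\ell$ have $k$-distance $(1+o(1))R$ by the Lipschitz property.

The ballast and probes of level $\ell$ number at most $k/2$. So the ball of a ballast record must extend to the records near the origin, and its $k$-distance is $(\sqrt2+o(1))R$. Therefore

$$\rho(m)=\big(1+(\sqrt2-1)(a-j)/k+o(1)\big)R.$$

Now consider $q$. Its squared distance to the probe of level $\ell$ from round $i'$ is $(\sqrt R-i'R_0)^2+O(R_0^2)$. Hence $m$ is the closest of these probes, and $|q-m|<\sqrt R$. The ballast at $Y_\ell$ and all higher levels are farther than $\sqrt R$. Sites and lower levels lie within $O(R^2)$ of the origin, so their distance from $q$ is at least $\sqrt{R+R^2}-O(R^2)>\sqrt R$.

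So $N(q)$ consists of $m$ and the other $k-1$ witnesses, and $\rho(q)=|q-m|=(1+o(1))\sqrt R$. Substitution in $\mathrm{LOF}(q)=1-1/k+\rho(q)/(k\rho(m))$ completes the proof. □

*Proof of Theorem 6.* Fix $\delta$ sufficiently small. By Lemma 9 and $a\le k/2$, raising $j$ by one raises $\ln\mathrm{LOF}$ of all $kL$ witnesses by more than $1/(4k)$. Put

$$g=\lceil8\varepsilon k\rceil=\Theta(k/\mu).$$

A run of $a$ insertions on the active site takes $j$ from $0$ to $a$, and forces $\lfloor a/g\rfloor kL$ writes. We apply Lemma 8 to three schedules.

*i. Insertions only.* Use one site, $a=b=\lceil k^{2/3}\rceil$ and $L=\lfloor k/(4a)\rfloor$. Make one run in each round. The size is $O(kL+b(a+L))=O(k^{4/3})$. If $g\le a$, the scenario forces $\Omega(k^{8/3}/g)$ writes, so $U_{\rm ins}=\Omega(k^{4/3}/g)=\Omega(k^{1/3}\mu)$. If $g>a$, then $k^{1/3}\mu=O(k)$ and Theorem 5 applies.

*ii. Sliding window.* Use $b$ sites, $a=b=\lceil\sqrt k\rceil$ and $L=\lfloor k/(4a)\rfloor$. In each round, repeat the following $\lfloor k/(2a)\rfloor$ times: make a run, then delete the $a$ highest remaining initial records of the active site. The deleted records lie above every $z_\ell$, because $\nu_\ell>k/2$, so $j$ returns to $0$.

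The size is $O(k^{3/2})$, and there are $\Theta(k)$ runs. If $g\le a$, they force $\Omega(k^3/g)$ writes, so $U_{\rm win}=\Omega(k^{1/2}\mu)$. Otherwise Theorem 5 applies.

*iii. Arbitrary deletions.* If $g>\sqrt k$, Theorem 5 applies. Otherwise take one site, $b=1$, $a=g$ and $L=\lfloor k/(2g+2)\rfloor$. Repeat $k^2$ times: make a run, then delete the records just inserted. The size is $O(k^2g)$ and $k^3L$ writes are forced. Hence $U_{\rm arb}=\Omega(k^2/g^2)=\Omega(\mu^2)$. □

### C. The logarithmic terms

**Theorem 7.** $U_{\rm ins}=\Omega(k\ln(2+\frac1{\varepsilon k}))$ and $U_{\rm win}=\Omega(k\ln\frac2\varepsilon)$.

*Proof.* Here consecutive levels have a constant ratio, so that the drift is visible at all of them. Choose positive integers $a,b,L,H$ with $La(b+1)\le k/2$, and put

$$\xi=21\cdot16^LbH,\qquad R_\ell=16^\ell b\,\xi\quad(0\le\ell\le L).$$

Then $\xi^2=21R_LH$ and $H\le R_0$.

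For $1\le i\le b$, site $i$ has abscissa $i\xi\le R_0$ and always holds at least $k+1$ records, at heights in $[0,H]$. Level $\ell\ge1$, with $R=R_\ell$, has $a$ records at $M=(8R,8R)$ and $k+1-a$ witnesses at $Q=(14R,0)$. Round $i$ begins by inserting $a$ probes at $(i\xi,10R_\ell)$ for each level $\ell$.

*Neighborhoods.* Fix a level. Sites and lower levels lie within distance $R$ of the origin, and higher levels lie at distance at least $160R$ from it. We have $|M-Q|=10R$ and $|M|>11R$. Probes of this level are within $9R$ of $M$ and farther than $10R$ from $Q$.

Hence a witness has as neighbors the other witnesses and the $a$ records at $M$. A record at $M$ has as neighbors the other records at $M$, all probes of its level, and some witnesses. Both have $k$-distance $10R$, and

$$\mathrm{LOF}(q)=1-\frac ak+\frac ak\cdot\frac{10R}{\rho(M)}\tag{10}$$

for every witness $q$. Each probe has $k$-distance at most $10R$ because of its own site. Together with Lemma 2(a), this gives $5R\le\rho(M)\le10R$, so $\mathrm{LOF}(q)\le2$.

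Consider a probe of the current round $i$. Its distances to the records of site $i$ lie in $[10R-H,10R]$. Other sites are farther than $10R$, since $\xi^2>20RH$, and so are all witnesses and all higher levels. The other probes and the records at $M$ of its own level are closer than $10R-H$. So are those of each level $\ell'<\ell$, whose squared distances are at most

$$64R_{\ell'}^2+(10R-8R_{\ell'})^2\le100R^2-152RR_{\ell'}<(10R-H)^2.$$

The $k$-th neighbor of the probe is therefore the $\nu_\ell$-th highest record of site $i$, where now

$$\nu_\ell=k+1-\ell a(i+1)\ge k/2+1.$$

Its $k$-distance exceeds $9R$, and hence equals its reachability distance from $M$.

*Effect of an insertion.* Suppose that an insertion on site $i$ raises the height of the $\nu_\ell$-th highest record by 1 for every $\ell$. In the average defining $\rho(M)$, $a$ terms decrease by 1 and no term increases. By (10), $\ln\mathrm{LOF}$ rises at each of at least $kL/2$ witnesses by at least

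$$\frac{a^2}{20k^2R_L}=\frac{(a/k)^2}{420\cdot256^Lb^2H}.\tag{11}$$

*i. Insertions only.* For $L\le k/4$, take $b=1$, $a=\lfloor k/(4L)\rfloor$ and $H=3kL$. Start the site with heights $1,\dots,k+1$, and insert $kL$ records at the succeeding integer heights. Each insertion has the effect above. The quantity (11) exceeds $2\cdot2^{-CL}/k$ for an absolute constant $C\ge4$.

Set $L=\lfloor C^{-1}\log_2(1/(\varepsilon k))\rfloor$, which is at most $k/4$ because $\varepsilon\ge2^{-k}$. If $L\ge1$, a scenario of size $O(kL)$ forces $\Omega(k^2L^2)$ writes, so $U_{\rm ins}=\Omega(kL)$. Otherwise use Theorem 5.

*ii. Sliding window.* If $\varepsilon<k^{-2}$, part i already gives the bound. Otherwise take $b=H=L$ and $a=\lfloor k/(4L^2)\rfloor$, for an $L$ with $4L^2\le k$.

On site $i$, give the $t$-th initial record the height $|\{\ell:t<\nu_\ell\}|$, for $1\le t\le k+1$, using the values $\nu_\ell$ of round $i$. At least $k/2$ records then have height $L$. In round $i$, repeat $\lfloor k/2\rfloor$ times: insert a record at height $L$, then delete an initial record of that height. Each insertion has the required effect, and each deletion restores the previous heights.

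The quantity (11) now exceeds $2\cdot2^{-C'L}$ for an absolute constant $C'$. Set $L=\lfloor\log_2(1/\varepsilon)/C'\rfloor$, so that $4L^2\le k$ for large $k$. If $L\ge1$, the scenario has size $O(kL)$, deletes only initial records, and forces $\Omega(k^2L^2)$ writes. Otherwise use Theorem 5. □

*Proof of Theorem 1.* The upper bounds are Theorem 2, Corollary 1 and Theorem 4. The lower bounds follow from Theorems 6 and 7, Lemma 8, and $U_{\rm arb}\ge U_{\rm win}$. □

## V. CONCLUSIONS AND FUTURE WORK

In fixed dimension $D\ge2$, for records in general position and $2^{-k}\le\varepsilon\le1$, we have determined the amortized number of writes needed to keep all LOF scores within a factor $e^{\pm\varepsilon}$. Down to $\varepsilon=k^{-1/2}$, the lazy rule needs only $O(k\ln2k)$ writes per update in every model. At $\varepsilon=1/k$, insertions, sliding windows and arbitrary deletions have three different exponents, although the analysis of [1] gives them the same bound.

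The polynomial lower bounds use data whose spread $\Delta$, the ratio of the largest to the smallest distance, grows rapidly with $k$. Some growth is unavoidable, since Lemma 3(a) shows that an update changes only $O(k\ln2\Delta)$ scores. We have not optimized the spread of our examples or the dependence of the constants on $D$.

The lazy rule still computes exact scores internally. It remains open whether the same bounds can be attained in running time, apart from the cost of neighbor queries.
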